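# Confidence Sets at the Boundary Based on Signed Subsampling

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Confidence sets for a conditional distribution at one point of a scalar design are considered. We give a rule that converts any procedure for $N$ independent draws from that distribution into a randomized procedure for a regression sample of size $n$. The rule uses the negative weights of a local polynomial smoother as selection probabilities. Suppose that the design density is bounded above and below, and that the conditional likelihood ratio has smoothness $s$ in $L^r$, with $s$ and $r$ known. We find the exact order of the threshold for $N$ below which the coverage probabilities of every procedure can be reproduced, and above which no method can do this. For $s=2$ and $r\geqslant2$ the threshold is $n^{4/5}$ in the interior. At the boundary it is $n^{4/5}$ if $r\geqslant4$, and $(n\log n)^{r/(r+1)}$ otherwise. A bound on the coverage error that is uniform up to the boundary is also given. No smoothness in the response is needed.

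*Key words:* boundary effect, confidence interval, coverage probability, effective sample size, local linear smoother, non-parametric regression

## 1. Introduction

The bias and variance of the local linear smoother keep their orders at the edge of the design (Fan & Gijbels, 1996). Chen & Qin (2002) found that this does not carry over to its normal approximation interval. With bandwidth $h$, the coverage error is $O\{nh^5+h^2+(nh)^{-1}\}$ in the interior, but near the boundary $h^2$ is replaced by $h$. For the regression function the defect can be removed by empirical likelihood (Chen & Qin, 2000) or by fixed-sample Studentization (Calonico *et al.*, 2018, 2022). These repairs are made for particular statistics. They leave open the general question of whether adaptivity to the boundary in mean squared error brings with it adaptivity in coverage.

A natural benchmark is a sample of $N$ independent draws from the conditional distribution at the point of interest. The existing general method applies a procedure designed for such draws to the responses of the $N$ nearest neighbours (Kaufmann & Reiss, 1992). Under a second order condition, Falk *et al.* (2010, theorem 3.5.2) justify this in the interior for $N=o(n^{4/5})$. At the boundary, Bugni *et al.* (2026) justify it for $N=o(n^{2/3})$ under quadratic mean differentiability, and they show that the first order bias of the neighbours is really present there. In estimation this bias is removed by negative weights, but a sample cannot be drawn with negative probabilities.

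In this paper we show that negative probabilities can nevertheless be used. We average the given procedure over subsamples with signed weights, and prove that the average stays close to $[0,1]$, whatever the procedure. Three results follow.

First, a mean squared error bound for a linear smoother with small weights, holding for all bounded functions of the response, implies that the coverage of every procedure can be reproduced. Second, under smoothness and moment conditions on the likelihood ratio, the coverage error has a bound of the same form at the boundary as in the interior. Third, we determine the exact order of the largest usable $N$, over all methods. With two derivatives in $L^4$, the $n^{2/3}$ of nearest neighbours is raised to $n^{4/5}$. With two derivatives in $L^r$ and $r<4$, a boundary effect remains that no method can remove.

Several ingredients are familiar. Averaging over subsamples is used by Politis & Romano (1994), and our average is the multilinear extension of Owen (1972), evaluated outside the unit cube. Signed sampling weights are used to undo noise by Temme *et al.* (2017). The simulation of an event with an extrapolated probability is the subject of Nacu & Peres (2005). Our main inequality is similar in spirit to hypercontractivity (Bonami, 1970), although it is proved directly.

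Section 2 gives the conditions and the construction. Section 3 states the results on coverage, and section 4 contains the proofs.

## 2. Confidence sets

Let $\{(X_i,Y_i)\}_{i=1}^n$ be independent and identically distributed. The design points lie in $[0,1]$ and have density $f$. The responses lie in a standard Borel space $\mathcal Y$ with at least two points. Let $P_u$ be the distribution of $Y$ given $X=u$, fix $x\in[0,1]$, and put $P=P_x$. For a signed measure $\mu$ we write $\mu g=\int g\,d\mu$, and $\|\mu\|$ is the mass of $|\mu|$. The norm of $L^r(P)$ is $\|\cdot\|_r$.

Fix known constants $s>0$, $1\leqslant r<\infty$ and $A\geqslant1$, and let $k$ be the largest integer less than $s$. We use the following conditions:

(i) $A^{-1}\leqslant f\leqslant A$;

(ii) for $|u-x|\leqslant A^{-1}$, $P_u$ has a jointly measurable density $\ell_u$ with respect to $P$, and there are functions $g_1,\ldots,g_k$ with $\|g_j\|_r\leqslant A$ such that

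$$\Big\|\ell_u-1-\sum_{j=1}^k g_j\,(u-x)^j\Big\|_r\leqslant A|u-x|^s.$$

For $s>1$ the function $g_1$ is the score for the design variable, and $r$ counts its moments. The case $s=r=2$ is a condition of the type used by Falk *et al.* (2010). Condition (ii) concerns the whole conditional distribution, so it is not implied by smoothness of the mean and variance alone. It holds with $s=2$, any $r$ and a suitable $A$ for normal errors whose mean and positive variance have two continuous derivatives.

A *procedure* $I$ is a possibly randomized rule that turns $N$ responses into a subset of some parameter set. Let $\phi_t(y_1,\ldots,y_N)$ be the probability that this subset contains $t$. By shuffling the responses we may take $\phi_t$ to be symmetric. The *coverage function* is

$$G(t)=P^N\phi_t.$$

At the true parameter this is the coverage probability. At other points it is the probability of false coverage, which measures the size of the set. A test corresponds to a parameter set with one point.

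Suppose that we have $M$ independent and identically distributed pairs $(W_i,Z_i)$, where $Z_i\in\mathcal Y$, $W_i$ is a bounded real weight, and $\omega=EW_1\geqslant1$. They define a linear smoother and its mean,

$$\hat Pg=\frac1{M\omega}\sum_{i=1}^M W_i\,g(Z_i),\qquad \tilde Pg=E\hat Pg.$$

Thus $\tilde P$ is a signed measure of total mass one. Put $\pi_i=2NW_i/M$ and

$$\hat G(t)=\sum_{S\subset\{1,\ldots,M\}}\ \prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)\ \phi_t(Z_S).\tag{1}$$

Here $\phi_t(Z_S)$ is evaluated at the responses with the first $N$ indices in $S$. If $|S|<N$, it is evaluated at a fixed $N$-tuple. When all $\pi_i$ lie in $[0,1]$, (1) is the chance that $I$ covers $t$ after each $Z_i$ is selected with probability $\pi_i$. We use it when some $\pi_i$ are negative.

Let $V$ be an independent uniform variable on $(0,1)$. For a nominal coverage $\alpha\in(0,1)$ and $0\leqslant\eta\leqslant1/2$, our confidence set is

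$$I_\eta^*=\big\{t:\ V\leqslant\alpha+(1-\eta)\{\hat G(t)-\alpha\}\big\}.\tag{2}$$

The value of $\omega$ is not needed to compute it.

It remains to obtain the pairs from the regression sample. For $h\leqslant1/2$ let $B=[x-h,x+h]\cap[0,1]$. Cut a subinterval of $B$ of length $h$ into $2k+2$ equal pieces, and call alternate pieces $B_0,\ldots,B_k$. Let $D\geqslant1$ be an even function, to be chosen, and put

$$\bar h=\int_0^h\frac{dv}{D(v)},\qquad \Gamma=2A^2h/\bar h,\qquad M=\lfloor c_0nh\rfloor,$$

where $c_0$ is a small constant depending on $k$ and $A$. Split the sample into $k+2$ parts of nearly equal size. From these parts take the first $M$ observations whose design points lie in $B,B_0,\ldots,B_k$ respectively. If there are too few, report an arbitrary set. Otherwise we have $M$ groups of the form

$$(X',Y'),\ (X^{(0)},Y^{(0)}),\ldots,(X^{(k)},Y^{(k)}).$$

Within a group let $L_0,\ldots,L_k$ be the Lagrange polynomials for the nodes $X^{(j)}$, and give the members the weights

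$$w'=1/D(X'-x),\qquad w_j=w'\{L_j(x)-L_j(X')\}.\tag{3}$$

Choose one of the $k+2$ members at random. Let $Z$ be its response, and let $W$ be $(k+2)\Gamma$ times its weight.

For $s=2$ and $D\equiv1$, the weights (3) form a small local linear smoother. They move $Y'$ from $X'$ to $x$ along the slope of the line through the other two observations.

## 3. Coverage accuracy

The first theorem concerns arbitrary weighted pairs and does not use (i) or (ii).

**Theorem 1**

*Let $P$ be a probability measure and let $1\leqslant\omega\leqslant\omega_0$. Suppose that $|W_1|\leqslant\rho M/N$ and that, for some measure $R$ of mass at most one and all bounded measurable $g$,*

$$E(\hat Pg-Pg)^2\leqslant\rho\left(\frac{Pg^2}{N}+\frac{Rg^2}{N^2}\right).\tag{4}$$

*Then, for every procedure $I$,*

$$\sup_t|\Pr(t\in I_0^*)-G(t)|\leqslant C(\rho^{1/2}+e^{-N/4}),$$

*where $C$ depends only on $\omega_0$.*

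*If $I$ is always a non-empty closed interval with endpoints in a fixed set of $J$ real numbers, then $I_0^*$ can be replaced by an interval, possibly empty, at the cost of replacing $\rho$ by $\rho\log(2J)$ in the bound.*

When $\rho$ is small, (4) says that the smoother does better than the mean of $N$ draws, with an allowance for events of probability about $1/N$. The measure $R$ need not be known. The hypothesis involves only linear functionals, whereas the procedure need not be smooth, asymptotically linear or asymptotically normal.

We next consider the finer orders of coverage error studied by Chen & Qin (2002). Let $\sigma(t)$ be the standard deviation under $P$ of the conditional probability that $I$ covers $t$, given the first draw. Bessel's inequality gives $\sigma(t)\leqslant\frac12N^{-1/2}$.

**Theorem 2**

*Assume* (i) *and* (ii) *with $s\geqslant1$ and $r\geqslant2$, and take $D\equiv1$. There are positive constants $c$ and $C$, depending only on $s,r,A$ and $\alpha$, with the following property. If $h\leqslant c$ and $Nh^r\leqslant c\eta$, then for every $x\in[0,1]$, every procedure and every $t$,*

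$$\big|\Pr(t\in I_\eta^*)-\alpha-(1-\eta)\{G(t)-\alpha\}\big|\leqslant C\big\{Nh^{2s}+Nh^s\sigma(t)+e^{-c\eta nh/N}+e^{-N/4}\big\}.$$

To compare this with the classical expansion, take $s=2$, $N=\lfloor nh/\log^2n\rfloor$ and $\eta=(\log n)^{-1/2}$. Suppose that $nh\geqslant\log^4n$ and $nh^{r+1}=O(1)$. Both exponential terms are then smaller than every power of $n^{-1}$. If $G(t)-\alpha$ and $\sigma(t)$ are $O(N^{-1})$ at the true parameter, the coverage error is

$$O\{nh^5+h^2+(nh)^{-1}\log^2n\}$$

throughout $[0,1]$. Apart from the logarithm, these are the interior orders of Chen & Qin (2002), and there is no term of order $h$.

Some procedures do better. The symmetric randomized sign interval for the median of a continuous $P$ has $G(t)=\alpha$ and $\sigma(t)=0$ at the median. Among the polynomial terms, only $Nh^{2s}$ then remains.

We now ask how large $N$ can be for any method at all. Fix $x$, and define

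$$\delta_n(N)=\sup_\phi\inf_\psi\sup|E\psi-P^N\phi|.$$

Here $\phi$ ranges over tests based on $N$ draws, $\psi$ ranges over tests based on the regression sample, and the last supremum is over all distributions satisfying (i) and (ii). This is a two-action version of the deficiency of Le Cam (1964). The constant test $\psi=1/2$ shows that $\delta_n(N)\leqslant1/2$.

Let $\kappa=\min(s,2)$ if $0<x<1$, and $\kappa=\min(s,1)$ if $x\in\{0,1\}$. Let $\lambda_n=\log n$ if $x\in\{0,1\}$ and $s>1$, and $\lambda_n=1$ otherwise. Put

$$N^*=\min\big\{n^{2s/(2s+1)},\ (n\lambda_n)^{\kappa r/(\kappa r+1)}\big\}.$$

**Theorem 3**

*Let $s>0$ and $1\leqslant r<\infty$.*

(a) *Let $n$ be large and $\log^2n\leqslant N\leqslant N^*$. Take*

$$h=(N^*)^{-1/\{s\min(r,2)\}},\qquad D(v)=1+N^{1/r}|v|^\kappa.$$

*Then, uniformly over all procedures and all distributions satisfying* (i) *and* (ii),

$$\sup_t|\Pr(t\in I_0^*)-G(t)|\leqslant C(N/N^*)^{1/2}.$$

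*The interval version in theorem 1 has the same bound multiplied by $\{\log(2J)\}^{1/2}$. In particular, $\delta_n(N)\to0$ whenever $N/N^*\to0$.*

(b) *If $N/N^*\to\infty$, then $\delta_n(N)\to1/2$.*

Thus $N^*$ is the effective sample size for confidence sets and tests. For $s>1$, the boundary and the interior have the same effective sample size if and only if $r\geqslant2s$. For $s=2$,

$$N^*=\begin{cases}\min\{n^{4/5},\ n^{2r/(2r+1)}\}&\text{in the interior},\\ \min\{n^{4/5},\ (n\log n)^{r/(r+1)}\}&\text{at the boundary}.\end{cases}$$

The case $s=r=2$ is instructive. By lemma 2 below, expectations of bounded functions can be estimated with mean squared error $O(n^{-4/5})$ at every point. Yet the effective sample size falls from $n^{4/5}$ in the interior to $(n\log n)^{2/3}$ at the boundary.

The cause is rare events. The probability of such an event can grow linearly away from an endpoint, whereas positivity prevents this at an interior point. The proof of (b) uses only binary responses, so the loss already occurs for confidence intervals for a regression function.

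Since theorem 3 is uniform in the procedure, it also applies to two-sample tests. One replaces each sample of draws in turn by an independent regression sample, and the errors add. For example, when $s=2$ and $r\geqslant4$, the ideal permutation test underlying Canay & Kamat (2018) can be reproduced at a regression discontinuity with $N=o(n^{4/5})$ draws on each side.

The results have some limitations. The set (2) is randomized and need not be an interval. For the interval version we prove the accuracy of theorems 1 and 3, but not that of theorem 2. We determine the order of $N^*$ and not a sharp constant. Finally, (1) has exponentially many terms. If $\phi_t$ depends only on counts in a fixed number of cells, a recursion over $i$ evaluates it in polynomial time, but we give no fast algorithm in general.

## 4. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. For any $\phi:\mathcal Y^N\to[0,1]$, write $\hat G(\phi)$ for (1) with $\phi$ in place of $\phi_t$. Define the measures

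$$\Lambda_jg=M\,E\{\pi_1^jg(Z_1)\},\qquad j=1,2.$$

The following lemma is the main step. Its bound does not depend on $\phi$, although the absolute values of the coefficients in (1) can have an exponentially large sum.

**Lemma 1**

*Let $q\geqslant2$ be even and suppose that $|\pi_1|\leqslant1/(12q)$. Let $\Delta$ be the mass of the positive part of $16q\Lambda_2-\Lambda_1$. Then*

$$E\{2\hat G(\phi)-1\}^q\leqslant e^{2q\Delta}.$$

*Proof of lemma 1.* We first skew the weights. If $\pi_i\geqslant0$, put $z_i=\pi_i$. If $\pi_i<0$, independently put $z_i=2\pi_i$ with probability $7/8$ and $z_i=-6\pi_i$ with probability $1/8$. Then

$$E(z_i\mid\pi_i,Z_i)=\pi_i,\qquad E(z_i^2\mid\pi_i,Z_i)\leqslant8\pi_i^2,\qquad |z_i|\leqslant1/(2q).$$

Expression (1) is affine in each weight. By Jensen's inequality it is therefore enough to prove the bound with $z_i$ in place of $\pi_i$.

The coefficients in (1) sum to one, so $2\hat G(\phi)-1$ is the same expression with $2\phi-1$ in place of $\phi$. Expand its $q$th power as a sum over subsets $S_1,\ldots,S_q$. An index $i$ that belongs to exactly $j$ of these subsets contributes the factor $z_i^j(1-z_i)^{q-j}$. Put

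$$\gamma_j(y)=E\{z_1^j(1-z_1)^{q-j}\mid Z_1=y\}.$$

Condition on $Z_1,\ldots,Z_M$, and use independence and $|2\phi-1|\leqslant1$. This gives

$$E\{2\hat G(\phi)-1\}^q\leqslant\Big\{E\sum_{j=0}^q\binom qj|\gamma_j(Z_1)|\Big\}^M.\tag{5}$$

Without the absolute values, the inner sum equals one. We show that only $\gamma_1$ can be negative.

For even $j$ it is clear that $\gamma_j\geqslant0$. For odd $j\geqslant3$, non-negative values of $\pi_1$ make a non-negative contribution. A value $\pi_1=-a<0$ contributes

$$\tfrac18(2a)^j\{3^j(1-6a)^{q-j}-7(1+2a)^{q-j}\}\geqslant\tfrac18(2a)^j\big(\tfrac{27}2-7e^{1/6}\big)>0,$$

because $aq\leqslant1/12$.

For $j=1$, note that $z(1-z)^{q-1}\geqslant z-2qz^2$ when $|z|\leqslant1/(2q)$. Hence

$$\gamma_1(Z_1)\geqslant E(\pi_1\mid Z_1)-16qE(\pi_1^2\mid Z_1).$$

The negative part of $\gamma_1(Z_1)$ thus has mean at most $\Delta/M$. The right side of (5) is at most $(1+2q\Delta/M)^M\leqslant e^{2q\Delta}$. ∎

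We also need the mean of $\hat G(\phi)$. Suppose that $|\pi_1|<1$, and put $p=E\pi_1=2N\omega/M$. A term of (1) with $|S|\geqslant N$ has expectation $p^{|S|}(1-p)^{M-|S|}\tilde P^N\phi$. In the other terms, $\tilde P^N\phi$ is replaced by a constant in $[0,1]$. A binomial variable with mean at least $2N$ is less than $N$ with probability at most $e^{-N/4}$. Therefore

$$|E\hat G(\phi)-\tilde P^N\phi|\leqslant e^{-N/4}(1+\|\tilde P^N\|).\tag{6}$$

*Proof of theorem 1.* Put $J=1$ for the first assertion. We may assume that $\rho\log(2J)$ is smaller than a suitable constant, since otherwise there is nothing to prove.

We begin with the bias $\beta=\tilde P-P$. By (4),

$$(\beta g)^2\leqslant(\rho/N)(P+R/N)g^2.$$

The Riesz representation theorem shows that $\beta$ has a density $\xi$ with respect to $P+R/N$, and that

$$P\xi^2\leqslant\rho/N,\qquad R\xi^2\leqslant\rho,\qquad R|\xi|\leqslant\rho^{1/2}.\tag{7}$$

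Let $Q$ be the signed measure with density $1+\xi-P\xi$ with respect to $P$. As $\beta$ has total mass zero, $|P\xi|=|R\xi|/N$. Hence $\|\tilde P-Q\|\leqslant2\rho^{1/2}/N$.

For $j\leqslant N$, the Cauchy–Schwarz inequality gives $\|Q^j\|\leqslant e^{\rho/2}$ and $\|Q^N-P^N\|\leqslant(e^\rho-1)^{1/2}$. Expanding the product $\{Q+(\tilde P-Q)\}^N$, we obtain

$$\|\tilde P^N-P^N\|\leqslant(e^\rho-1)^{1/2}+e^{\rho/2}(e^{2\sqrt\rho}-1)\leqslant C\rho^{1/2}.$$

Together with (6), this yields

$$|E\hat G(\phi)-P^N\phi|\leqslant C(\rho^{1/2}+e^{-N/4}).\tag{8}$$

Next we bound $\Delta$. Since $1\leqslant\omega\leqslant\rho M/N$, we have $1/M\leqslant\rho/N$. It follows from (4) that

$$\frac{E\{W_1^2g^2(Z_1)\}}{M\omega^2}=\operatorname{var}(\hat Pg)+\frac{(\tilde Pg)^2}M\leqslant5\rho\left(\frac{Pg^2}N+\frac{Rg^2}{N^2}\right).$$

Thus $\Lambda_2\leqslant20\omega^2\rho(NP+R)$ as measures. Using $|\xi|\leqslant\frac14+\xi^2$, we also have

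$$\Lambda_1=2N\omega(P+\beta)\geqslant\tfrac32N\omega P-2\omega(N\xi^2\cdot P+|\xi|\cdot R),$$

where $\xi^2\cdot P$ denotes the measure with density $\xi^2$ with respect to $P$. If $320\omega q\rho\leqslant1$, the multiple of $NP$ in $16q\Lambda_2-\Lambda_1$ is negative. Then (7) gives

$$\Delta\leqslant C(q\rho+\rho^{1/2}).$$

Choose an even $q$ between $\{\log(2J)/\rho\}^{1/2}$ and twice that number. The last restriction then holds, and so does $|\pi_1|\leqslant2\rho\leqslant1/(12q)$.

Let $\mathcal F$ be a family of at most $5J^2$ tests that includes the constant one. Let $\varepsilon$ be the largest distance from $\hat G(\phi)$ to $[0,1]$, over $\phi\in\mathcal F$. Then $1+2\varepsilon=\max_{\mathcal F}|2\hat G(\phi)-1|$, and lemma 1 gives

$$E(1+2\varepsilon)\leqslant(5J^2)^{1/q}e^{2\Delta}.$$

Consequently

$$E\varepsilon\leqslant C\{\rho\log(2J)\}^{1/2}.\tag{9}$$

Given the pairs, the probability that $I_0^*$ contains $t$ is $\hat G(t)$ truncated to $[0,1]$. The first assertion follows from (8) and (9) with $\mathcal F=\{1,\phi_t\}$.

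For the second assertion, write $I=[L,U]$. Let $\mathcal F$ consist of the conditional probabilities, given the $N$ responses, of the events

$$\{a<L\leqslant b\},\qquad\{a<U\leqslant b\},\qquad\{L\leqslant t\leqslant U\}.$$

Here $a<b$ are grid points or $-\infty$, and $t$ is real. There are at most $5J^2$ distinct tests of these forms.

Let $\hat F_L(t)$ be $\hat G$ applied to the event $\{L\leqslant t\}$. This step function starts at zero and ends at one, and each of its increments is at least $-\varepsilon$. Therefore

$$F_L^*(t)=\min\Big\{1,\sup_{t'\leqslant t}\hat F_L(t')\Big\}$$

is a distribution function within $\varepsilon$ of $\hat F_L$. Define $\hat F_U$ and $F_U^*$ in the same way.

Report the interval from the $V$-quantile of $F_L^*$ to the $V$-quantile of $F_U^*$. Given the pairs, it contains $t$ with probability $\{F_L^*(t)-F_U^*(t-)\}_+$. Since $\hat G(t)=\hat F_L(t)-\hat F_U(t-)\geqslant-\varepsilon$, this probability is within $3\varepsilon$ of $\hat G(t)$. Now apply (8) and (9). ∎

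The remaining proofs use the following properties of the weights (3).

**Lemma 2**

*Assume* (i) *and* (ii), *and let $h\leqslant\min(1/2,1/A)$. Except on an event of probability at most $Ce^{-cnh}$, the pairs constructed in section 2 coincide with independent and identically distributed pairs such that*

$$1\leqslant\omega\leqslant4A^4,\qquad |W_1|\leqslant Ch/\bar h,\qquad \|\xi\|_r\leqslant Ch^s,$$

*where now $\xi=d\tilde P/dP-1$. The constants do not depend on $x$ or $D$.*

*Proof of lemma 2.* Extend each part of the sample to an infinite independent sequence. The successive observations that fall in a given design interval are independent, and they have the corresponding conditional distribution. Each of the intervals has probability at least $ch$. For small $c_0$, the binomial tail bound shows that the original parts contain the required $M$ observations, except with probability $Ce^{-cnh}$.

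The nodes are separated by at least $h/(2k+2)$, so $|L_j'|\leqslant C/h$ on $B$. Hence

$$|w_j|\leqslant Cw'|X'-x|/h\leqslant Cw'.\tag{10}$$

This proves the bound on $W_1$.

For every polynomial $g$ of degree at most $k$,

$$w'g(X')+\sum_jw_jg(X^{(j)})=w'g(x).\tag{11}$$

Taking $g=1$ gives $\omega=\Gamma Ew'$. By (i), $Ew'$ lies between $\bar h/(2A^2h)$ and $2A^2\bar h/h$, which gives the bounds on $\omega$.

Finally, $\omega\tilde P$ has density $\Gamma E(w'\ell_{X'}+\sum_jw_j\ell_{X^{(j)}})$ with respect to $P$. By (11), the polynomial part in (ii) contributes the constant $\omega$. By (10) and Minkowski's inequality, the remainder has $L^r$ norm at most $C\Gamma(Ew')h^s=C\omega h^s$. ∎

*Proof of theorem 2.* We may assume that $Nh^{2s}\leqslant1$ and that $nh/N$ exceeds a large constant. The exceptional probability in lemma 2 is absorbed by the stated bound.

As $\bar h=h$, we have $|\pi_1|\leqslant CN/(nh)$. Let $\bar P$ be the distribution of $Z_1$. It is a mixture of the $P_u$ with $|u-x|\leqslant h$. Since $s\geqslant1$, its density is $1+\bar\xi$ with $\|\bar\xi\|_r\leqslant Ch$. Moreover,

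$$\Lambda_2\leqslant CN^2(nh)^{-1}\bar P.$$

Let $q$ be the largest even integer not exceeding $c_1nh/N$. Choose $c_1$ so small that lemma 1 applies and $16q\Lambda_2\leqslant N\omega\bar P$. As $\Lambda_1=2N\omega\tilde P$ and $(y-1)_+\leqslant|y|^r$,

$$\Delta\leqslant N\omega P(\bar\xi-2\xi-1)_+\leqslant CNh^r.$$

Put $a=1+2\eta\min(\alpha,1-\alpha)$. The threshold $\alpha+(1-\eta)\{\hat G(t)-\alpha\}$ in (2) lies in $[0,1]$ whenever $|2\hat G(t)-1|\leqslant a$. In general its distance from $[0,1]$ is at most

$$(|2\hat G(t)-1|-a)_+\leqslant a^{-(q-1)}\{2\hat G(t)-1\}^q.$$

By lemma 1, the mean of this distance is at most $\exp\{2q\Delta-(q-1)\log a\}$. If the constant in the assumption $Nh^r\leqslant c\eta$ is small enough, this is at most $e^{-c\eta nh/N}$. Therefore

$$\Pr(t\in I_\eta^*)=\alpha+(1-\eta)\{E\hat G(t)-\alpha\}+O(e^{-c\eta nh/N}).\tag{12}$$

Since $r\geqslant2$, lemma 2 gives $\chi=P\xi^2\leqslant Ch^{2s}$. Also $P\xi=0$. Write the density of $\tilde P^N$ with respect to $P^N$ as

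$$\prod_{i=1}^N\{1+\xi(y_i)\}=1+\sum_{i=1}^N\xi(y_i)+T.$$

By orthogonality,

$$P^NT^2=(1+\chi)^N-1-N\chi\leqslant C(Nh^{2s})^2.$$

The integral of $\phi_t$ against the linear term is at most $N\chi^{1/2}\sigma(t)$ in absolute value. It follows that $\|\tilde P^N\|\leqslant C$ and

$$|\tilde P^N\phi_t-G(t)|\leqslant C\{Nh^s\sigma(t)+Nh^{2s}\}.$$

Combining this with (6) and (12) proves the theorem. ∎

*Proof of theorem 3.* (a) We verify the hypotheses of theorem 1 with $\rho=CN/N^*$.

We first claim that, for $0<|u-x|\leqslant h$,

$$H_u=(\ell_u-2)_+/|u-x|^\kappa\quad\text{satisfies}\quad\|H_u\|_r\leqslant C.\tag{13}$$

If $\kappa=\min(s,1)$, this is immediate from (ii). Otherwise $x$ is interior and $s>1$. For large $n$ both $x+v$ and $x-v$ then lie in $[0,1]$ when $|v|\leqslant h$. The linear terms in (ii) cancel, so

$$\|\ell_{x+v}+\ell_{x-v}-2\|_r\leqslant C|v|^\kappa.$$

Since $\ell_{x-v}\geqslant0$, this proves (13).

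Using $H\leqslant N^{1/r}(1+H^r/N)$ for $H\geqslant0$, we deduce that

$$\ell_u\leqslant2D(u-x)(1+H_u^r/N).\tag{14}$$

As $\kappa\leqslant2$, we have $(v/h)^2D(h)\leqslant D(v)$ for $|v|\leqslant h$. Together with (10), this gives

$$(w')^2D(X'-x)=w',\qquad w_j^2D(X^{(j)}-x)\leqslant Cw'.$$

Now

$$E\{W_1^2g^2(Z_1)\}=(k+2)\Gamma^2E\Big\{(w')^2P_{X'}g^2+\sum_jw_j^2P_{X^{(j)}}g^2\Big\}.$$

Insert (14), and use (13) and $\Gamma Ew'=\omega\leqslant C$. We obtain a measure $R_1$ of mass at most one, not depending on $g$, such that

$$\operatorname{var}(\hat Pg)\leqslant\frac{E\{W_1^2g^2(Z_1)\}}M\leqslant\frac C{n\bar h}\left(Pg^2+\frac{R_1g^2}N\right).\tag{15}$$

For the bias, put $r'=\min(r,2)$. By lemma 2 and the choice of $h$, we have $P|\xi|^{r'}\leqslant C/N^*$. Write $\xi=\xi_1+\xi_2$, where $\xi_1=\xi\,1(|\xi|\leqslant1)$. Both $P\xi_1^2$ and $P|\xi_2|$ are at most $C/N^*$. Let $R_2$ be the measure with density $cN^*|\xi_2|$ with respect to $P$, where $c$ is chosen so that its mass is at most one. The Cauchy–Schwarz inequality gives

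$$(\tilde Pg-Pg)^2\leqslant C\left\{\frac{Pg^2}{N^*}+\frac{R_2g^2}{(N^*)^2}\right\}.\tag{16}$$

It remains to show that

$$n\bar h\geqslant cN^*.\tag{17}$$

Put $h_*=(N^*)^{-1/(\kappa r)}$, so that $D(v)\leqslant1+(|v|/h_*)^\kappa$. Let $\tau=\min(2s,\kappa r)$. Since $\kappa\leqslant s$, this also equals $\min(sr',\kappa r)$. Hence

$$\bar h\geqslant\tfrac12\min(h,h_*)=\tfrac12(N^*)^{-1/\tau}.$$

This proves (17) whenever $N^*=n^{\tau/(\tau+1)}$.

The only other case is $x\in\{0,1\}$, $s>1$ and $r<2s$. There $\kappa=1$ and, for large $n$, $N^*=(n\log n)^{r/(r+1)}$. Because $sr'>r$, the ratio $h/h_*$ is a positive power of $N^*$. Therefore

$$n\bar h\geqslant nh_*\log(1+h/h_*)\geqslant cnh_*\log n=cN^*.$$

Equations (15)–(17) give (4) with $R=(R_1+R_2)/2$ and $\rho=CN/N^*$. By lemma 2 and (17), we also have $N|W_1|/M\leqslant CN/N^*$. The terms $e^{-N/4}$ and $e^{-cnh}$ are $O\{(N/N^*)^{1/2}\}$, so theorem 1 gives both bounds in (a).

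A test may ignore some draws, so $\delta_n(N)$ is non-decreasing in $N$. This gives the last statement of (a), including the case $N<\log^2n$.

(b) Take a uniform design and binary responses, with regression function $m$ taking values in $(0,1/2]$. Let $m(x)=\theta$. Changing $m(u)$ by $a$ changes $\ell_u$ by a function of $L^r$ norm at most $2|a|\theta^{1/r-1}$. Hence (ii) holds if the derivatives of $m$ of orders $1,\ldots,k$, and the Hölder constant of order $s-k$ of $m^{(k)}$, are bounded by a small multiple of $\theta^{1-1/r}$.

We construct two such functions $m_0$ and $m_1$ with

$$n\int_0^1\frac{(m_1-m_0)^2}{m_0}\,du\to0,\qquad \frac{N\{m_1(x)-m_0(x)\}^2}{m_1(x)}\to\infty.\tag{18}$$

Let $K$ be smooth and supported on $[-1,1]$, with $0\leqslant K\leqslant1$ and $K(0)=1$. Let $c$ be small.

Suppose first that $N^*=n^{2s/(2s+1)}$. Choose $b\to0$ so that $nb^{2s+1}\to0$ and $Nb^{2s}\to\infty$. The functions

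$$m_0(u)=\tfrac14,\qquad m_1(u)=\tfrac14+cb^sK\{(u-x)/b\}$$

satisfy (ii) and (18).

Suppose next that $N^*=(n\lambda_n)^{\kappa r/(\kappa r+1)}$. Choose $\theta$ with $N^*\theta\to0$, $N\theta\to\infty$ and $\log(1/\theta)=O(\log n)$. Put $b=\theta^{1/(rs)}$ and

$$m_0(u)=\theta+c\theta^{1-1/r}|u-x|^\kappa,\qquad m_1(u)=m_0(u)+c\theta K\{(u-x)/b\}.$$

The function $|u-x|^\kappa$ has bounded Hölder norm of order $s$ on $[0,1]$. Indeed, either $\kappa=s$, or the function is a polynomial on $[0,1]$. Also $\theta b^{-s}=\theta^{1-1/r}$. Thus both $m_0$ and $m_1$ satisfy (ii).

The second part of (18) follows from $N\theta\to\infty$. For the first part,

$$\int_0^1\frac{(m_1-m_0)^2}{m_0}\,du\leqslant C\theta\int_0^b\frac{dv}{1+\theta^{-1/r}v^\kappa}\leqslant C\lambda_n\theta^{1+1/(\kappa r)}.$$

The last inequality is checked in three cases. If $\kappa=s$, then $b=\theta^{1/(\kappa r)}$. If $\kappa=2<s$, the integral converges when extended to infinity. If $\kappa=1<s$, it produces the logarithm. After multiplication by $n$, the bound equals $C(N^*\theta)^{1+1/(\kappa r)}$, which tends to zero.

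By the first part of (18), the chi-squared divergence between the two regression samples tends to zero. Every test $\psi$ therefore has asymptotically the same expectation under $m_0$ and $m_1$.

Let $\phi$ indicate that the mean of the $N$ draws exceeds $\{m_0(x)+m_1(x)\}/2$. By the second part of (18) and Chebyshev's inequality, $P^N\phi$ tends to zero under $m_0$ and to one under $m_1$. Hence $\delta_n(N)\geqslant\frac12-o(1)$. ∎
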